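\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\Ber}{\mathrm{Ber}}
\allowdisplaybreaks

\title{Identity-Testing and Sampling Need\\ Approximate Tensorization of Entropy, Up to Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
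Suppose a distribution on $\Sigma^n$ is a mixture of $k$ distributions, each satisfying \emph{approximate tensorization of entropy} (ATE) with constant $c$. Gay, He, Kocurek, and O'Donnell showed that, at constant accuracy, it can be identity-tested with $\widetilde O(cn+\sqrt k)$ samples and coordinate-conditional queries, and sampled by Glauber dynamics started from $O(k)$ data points. We show that such mixtures are the only examples.
\begin{enumerate}
\item We determine the complexity of KL identity-testing for \emph{every} balanced distribution, when queries are placed at random points of the unknown distribution. At any fixed accuracy, it is the minimum of $cn+\sqrt k$ over all representations as a mixture of $c$-ATE distributions with effectively $k$ components, up to logarithmic factors and a constant-factor change in the accuracy.
\item Testing and sampling are equivalent. A tester with $s$ samples and $q$ queries forces Glauber dynamics to mix from $O(s^2+n)$ data points in time $\widetilde O(q+n)$. The converse holds up to polynomial factors.
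\end{enumerate}
The main tool is a dimension-free theorem that decomposes any distribution into nearly disjoint ATE components with small boundary. It also strengthens Austin's decomposition theorem for dual total correlation.
\end{abstract}

\section{Introduction}

\subsection{Approximate Tensorization of Entropy and Mixtures}

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. The \emph{line} $x_{\setminus i}$ consists of the points of $\Sigma^n$ that agree with $x$ outside coordinate $i$. We write $\mu|_\ell$ for a distribution $\mu$ conditioned on a line $\ell$, and $\Ent_\mu[f]=\E_\mu[f\log f]-\E_\mu[f]\log\E_\mu[f]$. Logarithms are natural.

\begin{definition}[see \cite{CMT15}]
The \emph{local entropy} of $f:\Sigma^n\to\mathbb R_{\ge0}$ is
\[
\cL_\mu[f]=\sum_{i\in[n]}\E_{x\sim\mu}\Big[\Ent_{\mu|_{x_{\setminus i}}}[f]\Big].
\]
The distribution $\mu$ is \emph{$c$-ATE} if $\Ent_\mu[f]\le c\,\cL_\mu[f]$ for every such $f$.
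\end{definition}

A fully supported $\mu$ is \emph{$\eta$-balanced} if every $\mu|_\ell$ has minimum probability at least $\eta$. For fully supported $\mu$ we put
\[
L=1+\log\big(1/\min_x\mu(x)\big).
\]
In the balanced case $L\le 1+n\log(1/\eta)$. Throughout, $0<\eps\le1$. We study two tasks.

\paragraph{Sampling.} Let $P_t$ be the continuous-time Glauber dynamics for $\mu$, which at rate one resamples a uniformly random coordinate given the others. Let $\widehat\pi_m$ be the empirical distribution of $m$ independent samples from $\mu$. We say that $\mu$ is \emph{$\eps$-sampled from $m$ data points in time $t$} if $\E\,\KL{P_t\widehat\pi_m}{\mu}\le\eps$.

\paragraph{Identity-Testing.} A tester knows $\mu$ and has two oracles for an unknown $\pi$. The General Oracle returns a sample from $\pi$, and the Coordinate Oracle returns a sample from $\pi|_\ell$ for a given line $\ell$. An \emph{$\eps$-tester} accepts when $\pi=\mu$ and rejects when $\KL\pi\mu\ge\eps$, each with probability at least $2/3$. Blanca, Chen, \v Stefankovi\v c, and Vigoda \cite{BCSV23} introduced this problem and solved it for balanced ATE distributions.

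\medskip
Gay, He, Kocurek, and O'Donnell showed that neither task needs $\mu$ itself to be ATE.

\begin{theorem}[\cite{GHKO25}, informal]\label{thm:ghko}
Let $\mu$ be a balanced mixture of $k$ distributions that are $c$-ATE, with minimum weight $\rho^*$. Then Glauber dynamics reaches KL error $\eps$ from $O(k/\eps)$ data points in time $O(cn\log(L/\eps))$. Also, $\mu$ has an $\eps$-tester making $\widetilde O(cn/\eps)+O(\sqrt k\log(1/\rho^*)/\eps)$ oracle calls.
\end{theorem}

This leaves open what actually makes the two tasks easy. Mixtures could be one sufficient condition among many, and the two tasks could be easy for different distributions.

\subsection{Converses and Our Results}

We show that the mixture structure determines the answer for every distribution. Two definitions are needed. The first counts components while discounting the very light ones.

\begin{definition}\label{def:mixture}
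For a probability vector $\rho$ and an integer $k\ge1$, let
\[
\Delta_k(\rho)=\sum_a\rho(a)\log\Big(1+\frac1{k\rho(a)}\Big).
\]
For $c\ge1$, we call $\mu$ a \emph{$(c,k,\eps)$-mixture} if it is exactly equal to a finite mixture $\sum_a\rho(a)\mu_a$ in which every $\mu_a$ is $c$-ATE and $\Delta_k(\rho)\le\eps$.
\end{definition}

The following fact, proved in Appendix~\ref{sec:deferred}, compares this with ordinary counting.

\begin{fact}\label{fact:count}
\begin{enumerate}
\item If $\rho$ has $k$ entries, then $\Delta_{\lceil k/\eps\rceil}(\rho)\le\eps$.
\item If $\Delta_k(\rho)\le\eps$, then the $k$ largest entries of $\rho$ sum to at least $1-2\eps$.
\item Suppose $\mu=\rho(0)\mu_0+\sum_{a=1}^k\rho(a)\mu_a$, where $\mu_1,\dots,\mu_k$ are $c$-ATE, $\mu_0$ is arbitrary, and $\rho(0)\le\eps/(2L)$. Then $\mu$ is a $(c,\lceil2(k+L)/\eps\rceil,\eps)$-mixture.
\end{enumerate}
\end{fact}

The second definition describes testers that query the lines which $\pi$ itself supplies.

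\begin{definition}\label{def:unsteered}
A tester is \emph{$(s,q)$-unsteered} if it makes a bounded number of calls, at most $s$ of them to the General Oracle, and if for every $\pi$ and every line $\ell$ its expected number of calls to the Coordinate Oracle at $\ell$ is at most $q\,\pi(\ell)/n$.
\end{definition}

Summing over lines, such a tester makes at most $q$ Coordinate Oracle calls in expectation. The definition covers three natural kinds of tester.
\begin{itemize}
\item The testers of \cite{BCSV23,GHKO25}. They draw $x\sim\pi$ and a uniform $i$, and give the line $x_{\setminus i}$ a query budget that is independent of $(x,i)$.
\item Any tester that watches $s$ stationary Glauber trajectories of $\pi$, with fixed lengths summing to $q$.
\item Any tester that is handed $s$ random pairs $(x,i)$ and spends $q$ calls on them adaptively. Such a tester is $(s,sq)$-unsteered. This weak form of the oracle is singled out in \cite{GHKO25}.
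\end{itemize}

Our main result is the second part of the next theorem.

\begin{theorem}\label{thm:testing}
Let $\mu$ be $\eta$-balanced.
\begin{enumerate}
\item If $\mu$ is a $(c,k,\eps/100)$-mixture, then it has an $(s,q)$-unsteered $\eps$-tester with
\[
q=O\Big(\frac{cn}\eps\sqrt{|\Sigma|}\,\log\frac1\eta\cdot\log^3\frac{4cn\log(1/\eta)}\eps\Big),\qquad s=O\Big(q+\frac{\sqrt k\log k}\eps\Big).
\]
\item If $\mu$ has an $(s,q)$-unsteered $\eps$-tester, then it is a $(c,k,5\eps)$-mixture with
\[
k=O\Big(\frac{s^2}\eps+\frac L{\eps^2}\Big),\qquad c=O\Big(1+\frac{q\log^2k}{\eps n}\Big).
\]
\end{enumerate}
\end{theorem}

The two parts match. Let $Q_\eps(\mu)$ be the infimum of $s+q$ over unsteered $\eps$-testers for $\mu$, and let
\[
M_\eps(\mu)=\inf\big\{cn+\sqrt k:\ \mu\text{ is a }(c,k,\eps)\text{-mixture}\big\}.
\]

\begin{corollary}[Instance optimality]\label{cor:instance}
Fix $\Sigma$, $\eta$ and $\eps$. For all large $n$ and every $\eta$-balanced $\mu$,
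\[
\Omega\Big(\frac{M_{5\eps}(\mu)}{\log^2M_{5\eps}(\mu)}\Big)\ \le\ Q_\eps(\mu)\ \le\ O\big(M_{\eps/100}(\mu)\log^3M_{\eps/100}(\mu)\big).
\]
\end{corollary}

For example, near-linear testing at every fixed accuracy is possible exactly for mixtures of effectively $\widetilde O(n^2)$ distributions with polylogarithmic ATE constant. The same structure governs sampling.

\begin{theorem}\label{thm:sampling}
Let $\mu$ be fully supported.
\begin{enumerate}
\item If $\mu$ is a $(c,k,\eps)$-mixture, then it is $2\eps$-sampled from $k$ data points in time $cn\log(L/\eps)$.
\item If $\mu$ is $\eps$-sampled from $m$ data points in time $t>0$, then it is a $(c,k,6\eps)$-mixture with $k=\lceil3m/\eps\rceil$ and $c=O\big(1+tL\log^2k/(\eps^2n)\big)$.
\end{enumerate}
\end{theorem}

So the mere existence of an $(s,q)$-unsteered $\eps$-tester implies a mixing bound: $\mu$ is $10\eps$-sampled from $O(s^2/\eps+L/\eps^2)$ data points in time $\widetilde O(n+q/\eps)$. Up to polynomial factors, all of these notions coincide.

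\begin{corollary}\label{cor:equiv}
Consider a family of $\eta$-balanced distributions with $\eta\ge n^{-O(1)}$. The following are equivalent, where each is required for all $\eps$ and ``polynomial'' refers to $n/\eps$.
\begin{enumerate}
\item There is an $\eps$-tester that only sees polynomially many independent triples $(x,i,y)$, with $x\sim\pi$, $i$ uniform, and $y\sim\pi|_{x_{\setminus i}}$.
\item There is an $(s,q)$-unsteered $\eps$-tester with $s$ and $q$ polynomial.
\item $\mu$ is $\eps$-sampled from polynomially many data points in polynomial time.
\item Apart from a remainder of mass at most $\eps$, $\mu$ is a mixture of polynomially many distributions with polynomial ATE constant.
\end{enumerate}
\end{corollary}

Both converses must produce ATE components from a distribution with no given structure. Let $X\sim\mu$. A \emph{label} is a finite-valued random variable $A$ jointly distributed with $X$. It defines a mixture $\mu=\sum_a\rho(a)\mu_a$, where $\rho$ is the law of $A$ and $\mu_a$ is the law of $X$ given $A=a$. The conditional entropy $H(A\mid X)$ measures how much the components overlap. We call
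\[
\partial(A)=\sum_{i\in[n]}I(A;X_i\mid X_{-i})
\]
the \emph{boundary} of the label, where $X_{-i}$ denotes the coordinates other than $i$.

\begin{theorem}[Decomposition]\label{thm:decomp}
There is a universal constant $C$ with the following property. For every distribution $\mu$ on $\Sigma^n$, every $\gamma>0$ and every $\delta\in(0,1)$, there is a label $A$ whose components are all $\frac C{\gamma\delta}$-ATE and which satisfies
\[
\frac{\partial(A)}\gamma+\frac{H(A\mid X)}\delta\le H(A).
\]
\end{theorem}

If this decomposition has effectively few components, it is the mixture we want. Otherwise we randomly reweight its components. The General Oracle misses the change because there are many components, and the Coordinate Oracle misses it because the boundary is small.

\begin{remark}[Scope]
Our bounds concern oracle calls, and the decomposition is not computed efficiently. The two parts of Theorem~\ref{thm:testing} differ by a polynomial in $1/\eps$. Some restriction like Definition~\ref{def:unsteered} is necessary: Remark~\ref{rem:steer} shows that Corollary~\ref{cor:equiv} fails for testers that may query arbitrary lines.
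\end{remark}

\subsection{Related Work in Sampling and Decomposition}

Data-based initialization was analyzed by Koehler and Vuong \cite{KV23}, Koehler, Lee, and Vuong \cite{KLV24}, Huang, Mohanty, Rajaraman, and Wu \cite{HMRW24}, and Gay et al.\ \cite{GHKO25}. These works derive mixing from a mixture structure, a higher-order spectral gap, or a weak functional inequality. The first part of Theorem~\ref{thm:sampling} is a small modification of the argument in \cite{HMRW24,GHKO25}. The expression $\Delta_k$ is familiar from soft covering \cite{Hay06}.

Theorem~\ref{thm:decomp} is an entropic relative of expander decomposition \cite{KVV04,OT14}. That method cuts along sets. Using it here would lose a square through Cheeger's inequality, and a factor of $L$ in passing from a spectral gap to ATE. Either loss would rule out Corollary~\ref{cor:instance}. We cut with smooth functions, in the spirit of Lee, Oveis Gharan, and Trevisan \cite{LOT14}, and work with entropy throughout. Optimizing an information functional over auxiliary variables is a standard device; see \cite{AGKN14}.

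The closest published decomposition is due to Austin \cite{Aus18}, and we follow his idea of splitting a measure while tracking an entropic potential. Let $\DTC(\mu)=H(X)-\sum_iH(X_i\mid X_{-i})$ be the dual total correlation. Austin proved that, apart from mass $\eps$, every $\mu$ is a mixture of $\exp(O_{\eps,r}(1+\DTC(\mu)))$ measures that satisfy a concentration inequality with additive error $r$; see \cite[Theorem 1.1]{Aus20}. Eldan \cite{Eld20} gave entropy-efficient decompositions with control on covariances. Theorem~\ref{thm:decomp} gives the following.

\begin{corollary}\label{cor:dtc}
For every $\delta\in(0,1)$, every $\mu$ on $\Sigma^n$ is a mixture of $C\delta^{-2}$-ATE distributions whose weights have entropy at most $\DTC(\mu)/(1-\delta)$.
\end{corollary}

By Markov's inequality, $\exp(2\,\DTC(\mu)/\eps)$ components with a universal ATE constant therefore carry all but $\eps$ of the mass. ATE implies Gaussian concentration with no additive error.

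\subsection{Related Work in Testing}

Blanca et al.\ \cite{BCSV23} proposed ATE as an essentially necessary condition for efficient testing. Their evidence was computational hardness for antiferromagnetic Ising models, and they noted that it is not derived from the failure of ATE itself. Their $\Omega(n/\eps)$ query lower bound concerns the uniform distribution. Theorem~\ref{thm:ghko} showed that ATE is not literally necessary. Theorem~\ref{thm:testing} gives the form in which it is.

With samples alone, Valiant and Valiant \cite{VV17} characterized the complexity of identity-testing in total variation for each reference distribution, also up to a constant-factor change in the accuracy. Corollary~\ref{cor:instance} is a counterpart for local conditional access. In a related direction, Koehler, Heckett, and Risteski \cite{KHR23} tied the statistical efficiency of score matching and pseudolikelihood to functional inequalities.

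\section{Decomposing into ATE Components}

\subsection{The Chain Rule}

For a distribution $\nu$, let $E_i$ denote conditional expectation given the coordinates other than $i$. For $f\ge0$ and $\pi\ll\nu$,
\begin{equation}\label{eq:local}
\cL_\nu[f]=\sum_i\E_\nu\Big[f\log\frac f{E_if}\Big],\qquad
\cL_\nu[\pi/\nu]=\sum_{\text{lines }\ell}\pi(\ell)\,\KL{\pi|_\ell}{\nu|_\ell}.
\end{equation}
The second expression is convex in $\pi$. It also shows that, for a label $A$ of $X\sim\mu$,
\begin{equation}\label{eq:boundary}
\partial(A)=\sum_a\rho(a)\,\cL_\mu[\mu_a/\mu].
\end{equation}
We discard label values of weight zero. Write $\rho(a\mid x)=\rho(a)\mu_a(x)/\mu(x)$ for the posterior, and put $\rho_\pi(a)=\E_{x\sim\pi}\rho(a\mid x)$. We use the following consequence of the chain rule for entropy.

\begin{lemma}[{\cite[Section 2]{GHKO25}}]\label{lem:chain}
If $\mu=\sum_a\rho(a)\mu_a$ and every $\mu_a$ is $c$-ATE, then for all $\pi\ll\mu$,
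\[
\KL\pi\mu\le c\,\cL_\mu[\pi/\mu]+\KL{\rho_\pi}\rho.
\]
\end{lemma}

We also use the variational formula $\E_\pi g\le\KL\pi\nu+\log\E_\nu e^g$.

\subsection{Proof of Theorem~\ref{thm:decomp}}

There are two steps. First, a distribution that cannot be split well satisfies ATE up to an additive defect. Second, a small defect can be removed.

\begin{lemma}\label{lem:threshold}
Suppose that every $\{0,1\}$-valued label $B$ of $X\sim\nu$ satisfies
\begin{equation}\label{eq:nosplit}
H(B)\le\frac{\partial(B)}\gamma+\frac{H(B\mid X)}\delta.
\end{equation}
Then for all $\beta\ge2$ and $f\ge0$,
\[
\Ent_\nu[f]\le\frac\beta\gamma\,\cL_\nu[f]+\frac{24}{\beta\delta}\,\E_\nu f.
\]
\end{lemma}

\begin{lemma}\label{lem:tighten}
Let $\theta=1/2000$ and $c>0$. If $\Ent_\nu[f]\le c\,\cL_\nu[f]+\theta\E_\nu f$ for all $f\ge0$, then $\nu$ is $(20c/\theta)$-ATE.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
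We maximize, over all labels, the functional
\[
\Psi(A)=H(A)-\frac{\partial(A)}\gamma-\frac{H(A\mid X)}\delta
=\frac{I(A;X)}\delta-\frac{\partial(A)}\gamma-\Big(\frac1\delta-1\Big)H(A).
\]
To see that the maximum is attained, fix the components and vary the weights over the polytope $\{\rho\ge0:\sum_a\rho(a)\mu_a=\mu\}$. Both $I(A;X)=\sum_a\rho(a)\KL{\mu_a}\mu$ and $\partial(A)$ are linear in $\rho$, so $\Psi$ is convex in $\rho$. It is therefore maximized at a vertex, which has at most $|\Sigma|^n$ nonzero weights. Labels taking values in a fixed set of size $|\Sigma|^n$ form a compact set, on which $\Psi$ is continuous.

Let $A$ be a maximizer. A constant label has $\Psi=0$, so $\Psi(A)\ge0$. This is the claimed inequality.

Now fix a value $a$ and a binary label $B$ of $X\sim\mu_a$. Refine $A$ by replacing $a$ with the pair $(a,B)$. By the chain rule, each of $H(A)$, $H(A\mid X)$ and $\partial(A)$ increases by $\rho(a)$ times the corresponding quantity for $B$, computed under $\mu_a$. Maximality thus gives \eqref{eq:nosplit} for $\nu=\mu_a$. Apply Lemma~\ref{lem:threshold} with $\beta=24/(\theta\delta)$, and then Lemma~\ref{lem:tighten}. This proves the theorem with $C=480/\theta^2$.
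\end{proof}

\subsection{Soft Thresholds}

We round $f$ to a random bit using a logistic threshold. Integrating over the threshold gives an exact identity for relative entropy, which takes the place of Cheeger's inequality.

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
By continuity we may assume $f>0$. For $t>0$ let $\phi_t(u)=u^\beta/(u^\beta+t^\beta)$, and let $B_t$ equal $1$ with probability $\phi_t(f(X))$. With $\kappa=\int_0^\infty(1+t^\beta)^{-1}dt\ge1/2$, we have
\begin{equation}\label{eq:layer}
\int_0^\infty\phi_t(u)\,dt=\kappa u.
\end{equation}
We integrate each of the three terms in \eqref{eq:nosplit} over $t$.

\emph{Entropy.} Let $w_t=\E\phi_t(f)$. Since $0\le\phi_t\le1$, we have $\Ent[\phi_t(f)]\le-w_t\log w_t\le H(B_t)$. The functional $\Ent$ is convex and $1$-homogeneous, hence subadditive. So \eqref{eq:layer} gives
\[
\int_0^\infty H(B_t)\,dt\ge\kappa\,\Ent[f].
\]

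\emph{Boundary.} Put $G_t(u)=\log(1+u^\beta/t^\beta)$. Then $G_t(u)=\beta\int_0^u\phi_t(v)\,dv/v$, so $\int_0^\infty G_t(u)\,dt=\beta\kappa u$. A direct computation gives
\[
\KL{\Ber(\phi_t(u))}{\Ber(\phi_t(v))}=G_t(v)-G_t(u)+\beta\phi_t(u)\log\frac uv.
\]
Therefore
\begin{equation}\label{eq:coarea}
\int_0^\infty\KL{\Ber(\phi_t(u))}{\Ber(\phi_t(v))}\,dt=\beta\kappa\Big(u\log\frac uv-u+v\Big).
\end{equation}
The quantity $I(B_t;X_i\mid X_{-i})$ is the minimum of $\E\KL{\Ber(\phi_t(f))}{\Ber(p)}$ over functions $p$ of $X_{-i}$. Choose $p=\phi_t(E_if)$ and apply \eqref{eq:coarea} with $u=f$ and $v=E_if$. The term $v-u$ has mean zero. Summing over $i$ and using \eqref{eq:local},
\[
\int_0^\infty\partial(B_t)\,dt\le\beta\kappa\,\cL[f].
\]

\emph{Overlap.} The binary entropy function $h$ satisfies $h(1/(1+e^z))\le(1+|z|)e^{-|z|}$. Substituting $t=ue^{z/\beta}$ and using $\beta\ge2$,
\[
\int_0^\infty h(\phi_t(u))\,dt\le\frac u\beta\int_{-\infty}^\infty(1+|z|)e^{-|z|/2}\,dz=\frac{12u}\beta.
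\]
Hence $\int_0^\infty H(B_t\mid X)\,dt\le12\E[f]/\beta$. Insert the three bounds into the integrated form of \eqref{eq:nosplit} and divide by $\kappa$.
\end{proof}

\subsection{Removing the Defect}

For the ordinary log-Sobolev inequality, defects are removed with Rothaus's lemma \cite{Rot85}, which relies on the energy being quadratic. The functional $\cL$ is not quadratic. We instead take an extremal function and raise it to a power, as in Herbst's argument \cite{BGL14}.

\begin{proof}[Proof of Lemma~\ref{lem:tighten}]
All functions below are defined on the support of $\nu$. We begin with an observation. Suppose $F\ge0$ satisfies
\begin{equation}\label{eq:flat}
Z:=\E F\in[1,e],\qquad c\,\cL[F]\le\theta\E[F\log F].
\end{equation}
Since $\E[F\log F]\le\Ent[F]+Z$, the hypothesis gives $\Ent[F]\le\theta\,\Ent[F]+2\theta Z$, and so $\Ent[F]\le4\theta Z$. Pinsker's inequality then gives $\E|F/Z-1|\le\sqrt{8\theta}<1/15$. By Markov's inequality, \eqref{eq:flat} implies
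\begin{equation}\label{eq:conc}
\Ent[F]\le4\theta Z,\qquad\Pr[F\ge0.8Z]\ge2/3.
\end{equation}
Note also that $\E[F\log F]\ge0$ whenever $\E F\ge1$.

\emph{Step 1: a spectral gap.} Suppose the self-adjoint operator $\sum_i(\mathrm{Id}-E_i)$ has a nonzero mean-zero eigenfunction $g$ with eigenvalue $\lambda\le\theta/c$. Scale $g$ so that the larger of $Z_\pm=\E e^{\pm g}$ equals $e$. Both are at least $1$. For $F=e^{\pm g}$, Jensen's inequality gives $\log E_iF\ge\pm E_ig$, so
\[
\cL[F]\le\E\Big[F\sum_i\pm(g-E_ig)\Big]=\lambda\E[F\log F].
\]
Thus \eqref{eq:conc} holds for both signs. At some point we then have $1=e^ge^{-g}\ge0.64\,Z_+Z_-\ge0.64e$, which is false. So there is no such eigenfunction, and $\Var[g]\le\frac c\theta\sum_i\E(g-E_ig)^2$ for every $g$. The standard inequality $\Var[\sqrt f]\le\Ent[f]$, applied on each line, now gives
\begin{equation}\label{eq:gap}
\Var[\sqrt f]\le\frac c\theta\,\cL[f]\qquad\text{for all }f\ge0.
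\end{equation}

\emph{Step 2: an extremal function.} Let $c'=20c/\theta$ and suppose $\nu$ is not $c'$-ATE. Let $f$ maximize $\Ent[f]-c'\cL[f]$ over $f\ge0$ with $\E f=1$, and let $\omega>0$ be the maximum. The objective is smooth on functions with the same support as $f$. The first-order condition says that, on this support,
\begin{equation}\label{eq:EL}
\log f-c'\sum_i\log\frac f{E_if}=\omega.
\end{equation}
The constant is identified by multiplying by $f$ and averaging.

Since $f$ is not constant, there is $\beta>1$ for which $F=f^\beta$ has mean $e$. Using $E_iF\ge(E_if)^\beta$ and then \eqref{eq:EL},
\[
\cL[F]\le\beta\E\Big[F\sum_i\log\frac f{E_if}\Big]\le\frac1{c'}\E[F\log F].
\]
So \eqref{eq:conc} holds for $F$. In particular, $\log F$ has mean at most $1+4\theta$ under the probability measure $F\nu/e$. Jensen's inequality for that measure gives
\[
1=\E f=\E\big[F\cdot F^{1/\beta-1}\big]\ge\exp\big(1-(1-1/\beta)(1+4\theta)\big).
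\]
It follows that $\beta\ge1/(4\theta)=500$.

Put $V=\E(\sqrt f-1)^2$. By \eqref{eq:conc}, $F\ge2$ with probability at least $2/3$. On that event $\sqrt f-1\ge(\log2)/(2\beta)$, so $V\ge1/(13\beta^2)$. Next, $u\log u-u+1\le(u-1)^2$ for all $u\ge0$. The right side is at most $9(\sqrt u-1)^2$ when $u\le4$, and at most $4^{2-\beta}u^\beta$ when $u>4$. Hence
\[
\Ent[f]\le9V+4^{2-\beta}e\le10V.
\]
Finally, $V=2(1-\E\sqrt f)\le2\Var[\sqrt f]$. With \eqref{eq:gap} this gives $\Ent[f]\le c'\cL[f]$, contradicting $\omega>0$.
\end{proof}

\subsection{Counting the Components}

Both converses use Theorem~\ref{thm:decomp} in the same form. Let $\mu$ be fully supported. Given a label $A$ and an integer $k$, define
\[
g_a(x)=\log\Big(1+\frac{\mu_a(x)}{k\mu(x)}\Big)\in[0,L],\qquad\Gamma=\E\,g_A(X).
\]
For any values $a_1,\dots,a_r$ we have $\E_\mu\exp(\max_jg_{a_j})\le1+r/k$. The variational formula therefore gives, for every $\pi$,
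\begin{equation}\label{eq:witness}
\KL\pi\mu\ge\E_\pi\Big[\max_{j\le r}g_{a_j}\Big]-\frac rk.
\end{equation}

\begin{lemma}\label{lem:use}
For every $k\ge3$ and $\gamma>0$, there is a label $A$ such that:
\begin{enumerate}
\item every component is $O(\log k/(\gamma\eps))$-ATE;
\item $\partial(A)\le2\gamma(\log k+\Gamma)$;
\item if $\Gamma\le5$, then $\Delta_k(\rho)\le\Gamma+\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:decomp} with $\delta=\eps/(12\log k)$. Since $\mu_a(x)/\mu(x)=\rho(a\mid x)/\rho(a)$,
\[
\log\Big(1+\frac1{k\rho(a)}\Big)\le g_a(x)+\log\frac1{\rho(a\mid x)}.
\]
Averaging gives $\Delta_k(\rho)\le\Gamma+H(A\mid X)\le\Gamma+\delta H(A)$. Also $H(A)\le\log k+\Delta_k(\rho)$, so $H(A)\le2(\log k+\Gamma)$. The second claim follows from $\partial(A)\le\gamma H(A)$. If $\Gamma\le5$, then $\delta H(A)\le12\delta\log k=\eps$, which gives the third.
\end{proof}

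\section{Sampling from Data-Based Initializations}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}, first part]
Let $\pi_t=P_t\widehat\pi_k$ and $f_t=\pi_t/\mu$. For $t>0$, Jensen's inequality and Lemma~\ref{lem:chain} give
\begin{align*}
\frac d{dt}\KL{\pi_t}\mu&=-\frac1n\sum_i\E_\mu\big[f_t(\log f_t-E_i\log f_t)\big]\\
&\le-\frac1n\cL_\mu[f_t]\le-\frac{\KL{\pi_t}\mu-\KL{\rho_{\pi_t}}\rho}{cn}.
\end{align*}
Run an independent copy of the dynamics for time $t$ from each data point, and draw a label $A_j$ from the posterior at its endpoint. These labels are i.i.d.\ with law $\rho$. Given the data, their empirical distribution $\widehat\rho$ has mean $\rho_{\pi_t}$. By convexity, and then by Jensen's inequality conditionally on $A_1$,
\[
\E\KL{\rho_{\pi_t}}\rho\le\E\KL{\widehat\rho}\rho=\E\log\frac{\widehat\rho(A_1)}{\rho(A_1)}\le\Delta_k(\rho)\le\eps.
\]
Averaging and integrating the differential inequality gives $\E\KL{\pi_t}\mu\le\eps+Le^{-t/(cn)}$.
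\end{proof}

For the converse, we show that a label with small boundary survives the dynamics. The output then remembers the components that the data came from. This is compatible with mixing only if there are few components.

\begin{proof}[Proof of Theorem~\ref{thm:sampling}, second part]
Take the label $A$ of Lemma~\ref{lem:use} with $k=\lceil3m/\eps\rceil$ and $\gamma=\eps n/(12tL\log k)$. Let $Y$ be the result of running the dynamics for time $t$ from $X$.

Draw a label from the posterior at each of the $m$ data points. Apply \eqref{eq:witness} to these labels and to $P_t\widehat\pi_m$. For the part of $P_t\widehat\pi_m$ that comes from the $j$th data point, bound the maximum from below by its $j$th term. Taking expectations gives
\[
\E\,g_A(Y)\le\eps+m/k\le2\eps.
\]

Next, start the Glauber dynamics of $\mu_a$ and the Glauber dynamics of $\mu$ from $\mu_a$, with the same update times and sites. The first process is stationary. By the chain rule and \eqref{eq:local}, the KL-divergence of its path from the path of the second is $\frac tn\cL_\mu[\mu_a/\mu]$. By data processing, this bounds $\KL{\mu_a}{P_t\mu_a}$. So by \eqref{eq:boundary}, the law of $(A,X)$ has divergence at most $t\,\partial(A)/n$ from the law of $(A,Y)$.

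Apply the variational formula to the function $g_a(x)/L$, and use $e^u\le1+2u$ on $[0,1]$. This gives
\[
\Gamma\le\frac{tL}n\,\partial(A)+2\E\,g_A(Y)\le\frac\eps6+\frac\Gamma6+4\eps.
\]
Thus $\Gamma\le5\eps$, and Lemma~\ref{lem:use} gives $\Delta_k(\rho)\le6\eps$ together with the claimed ATE constant.
\end{proof}

\section{Identity-Testing with Coordinate Conditional Sampling}

\paragraph{Proof Overview.} For the second part of Theorem~\ref{thm:testing}, we choose $\gamma$ just small enough that $q$ unsteered queries cannot see the boundary. If $\Gamma$ were large, moving a little mass onto randomly chosen components would produce a far distribution that the tester accepts. For the first part, we follow the two-step design of \cite{GHKO25}: test the conditionals, then test the posterior weights. The second step must be changed, since a $(c,k,\eps)$-mixture can have very many components with arbitrarily small weights.

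\subsection{Every Tester Certifies a Mixture}

\begin{lemma}\label{lem:hybrid}
Run an $(s,q)$-unsteered tester on $\pi$. If its Coordinate Oracle calls are answered according to $\mu$ instead of $\pi$, its acceptance probability changes by at most $\sqrt{q\,\cL_\mu[\pi/\mu]/(2n)}$.
\end{lemma}

\begin{proof}
Let $N_\ell$ be the expected number of calls at the line $\ell$ in the original run. By the chain rule, the KL-divergence of the original transcript from the modified one is $\sum_\ell N_\ell\,\KL{\pi|_\ell}{\mu|_\ell}$. By Definition~\ref{def:unsteered} and \eqref{eq:local}, this is at most $\frac qn\cL_\mu[\pi/\mu]$. Apply Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:testing}, second part]
We may assume $q>0$. Set
\[
m=\big\lceil100(s^2+L/\eps)\big\rceil,\qquad k=\lceil m/\eps\rceil,\qquad\gamma=\frac n{600\,q\log k},
\]
and take the label of Lemma~\ref{lem:use}. Its components have the required ATE constant. It suffices to prove $\Gamma\le4\eps$, since then $\Delta_k(\rho)\le5\eps$.

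Suppose $\Gamma>4\eps$. Let $r=\lceil4\eps m/\Gamma\rceil\le m$. Since $\Gamma\le L$, we have $4\eps\le r\Gamma/m\le5\eps$. Draw $a_1,\dots,a_r$ independently from $\rho$, and set
\[
\pi=\Big(1-\frac rm\Big)\mu+\frac1m\sum_{j=1}^r\mu_{a_j}.
\]

\emph{The distribution $\pi$ is usually far from $\mu$.} Let $S=\frac1m\sum_j\E_{\mu_{a_j}}[g_{a_j}]$. By \eqref{eq:witness},
\[
\KL\pi\mu\ge S-r/k\ge S-\eps.
\]
The summands of $S$ are independent and lie in $[0,L/m]$, so $\Var[S]\le(L/m)\E S\le\eps\E[S]/100$. Also $\E S=r\Gamma/m\ge4\eps$. Chebyshev's inequality gives $S\ge\E[S]/2\ge2\eps$ with probability at least $0.99$. Averaged over $\pi$, the tester therefore accepts with probability at most $1/3+0.01$.

\emph{The Coordinate Oracle does not reveal this.} By convexity, \eqref{eq:boundary}, and Lemma~\ref{lem:use},
\[
\E\,\cL_\mu[\pi/\mu]\le\frac rm\,\partial(A)\le2\gamma(\log k+5\eps)\le12\gamma\log k=\frac n{50q}.
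\]
By Lemma~\ref{lem:hybrid} and Jensen's inequality, answering the Coordinate Oracle calls according to $\mu$ changes the average acceptance probability by at most $0.1$.

\emph{The General Oracle does not reveal it either.} To sample from $\pi$, pick a uniform index $j\in[m]$, and draw from $\mu_{a_j}$ if $j\le r$ and from $\mu$ otherwise. The $s$ indices are distinct except with probability at most $s^2/(2m)\le0.01$. When they are distinct, averaging over $a_1,\dots,a_r$ makes the samples independent with law $\mu$.

After these two replacements, both oracles are those of $\mu$. So the average acceptance probability on $\pi$ is at least $2/3-0.11$, a contradiction.
\end{proof}

\subsection{A Matching Tester}

We use one subroutine. It is stated in \cite[Section 4]{GHKO25} and is based on the tester of \cite{DKW18}.

\begin{lemma}[\cite{GHKO25}]\label{lem:kltest}
Let $\sigma$ be a known distribution on $d\ge2$ points with minimum probability at least $\eta$. Given $O(\sqrt d\log(1/\eta)\log(1/\alpha)/\tau)$ samples from $p$, a procedure $\textsc{KL-Test}(p,\sigma,\tau,\alpha)$ distinguishes $p=\sigma$ from $\KL p\sigma\ge\tau$ with error probability at most $\alpha$.
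\end{lemma}

Let $\mu$ be a $(c,k,\eps/100)$-mixture. Put
\[
\tau=\frac\eps{2cn},\qquad J=\Big\lfloor\log_2\frac{2\log(1/\eta)}\tau\Big\rfloor,\qquad\tau_j=2^{j-1}\tau,\qquad N_j=3(J+1)2^j,\qquad N=\sum_{j=0}^JN_j.
\]
We compress the labels into $k$ equal buckets, as in Goldreich's reduction to uniformity testing \cite{Gol16}. Partition $(0,1]$ into consecutive intervals of lengths $\rho(a)$. Given $a$, pick a uniform point $u$ in its interval and set $b=\lceil ku\rceil$. Let $\rho(a,b)$ be the resulting joint law when $a\sim\rho$. Its $b$-marginal is the uniform distribution $U$ on $[k]$. Define
\[
W(a,b)=\min\Big\{\log\frac1{k\rho(a,b)},\ L+\log k\Big\}\ge0.
\]
One General Oracle call produces a pair $(a,b)$ with $a\sim\rho_\pi$. Let $R$ be the law of its second entry.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} Identity-testing a $(c,k,\eps/100)$-mixture.
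\begin{enumerate}
\item For each $j=0,\dots,J$, draw $N_j$ independent lines $\ell=x_{\setminus i}$, with $x\sim\pi$ and $i$ uniform. Reject if any call $\textsc{KL-Test}(\pi|_\ell,\mu|_\ell,\tau_j,1/(20N))$ rejects.
\item Reject if $\textsc{KL-Test}(R,U,\eps/4,1/20)$ rejects.
\item Draw $O((L+\log k)/\eps)$ pairs $(a,b)$. Reject if the average of $W(a,b)$ exceeds $\eps/10$.
\item Accept.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:testing}, first part]
The query budgets in Step 1 do not depend on the lines, so the tester is unsteered. Since $\log N=O(J)$, their total is $q=O(J^3\sqrt{|\Sigma|}\log(1/\eta)/\tau)$, which also bounds $N$. Steps 2 and 3 use $O((\sqrt k\log k+L)/\eps)$ samples. These are the stated bounds.

Suppose $\pi=\mu$. Each label's interval meets at most two buckets that it does not fill, and $W=0$ on the buckets that it fills. The function $u\log(1+1/(ku))$ is increasing, so $\E W\le2\Delta_k(\rho)\le\eps/50$. By a Chernoff bound, Step 3 rejects with probability at most $1/20$. The same is true of Steps 1 and 2.

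Now suppose $\KL\pi\mu\ge\eps$. Lemma~\ref{lem:chain} leaves two cases.

\emph{Rejection by local testing.} Suppose $c\,\cL_\mu[\pi/\mu]\ge\eps/2$. For a random line as in Step 1, $D=\KL{\pi|_\ell}{\mu|_\ell}$ satisfies $\E D\ge\tau$ and $D\le\log(1/\eta)<2\tau_J$. Therefore $D\le\tau_0+\sum_j\tau_j\mathbf 1[D\ge\tau_j]$, and some $j$ has $\Pr[D\ge\tau_j]\ge2^{-j}/(J+1)$. Step 1 then rejects with probability at least $1-e^{-3}-1/20$.

\emph{Rejection by posterior weights.} Suppose $\KL{\rho_\pi}\rho\ge\eps/2$. For every pair $(a,b)$ that can occur, the ratio $\rho_\pi(a)/\rho(a)$ is at most $R(b)/\rho(a,b)$. It also equals $\E_{\mu_a}[\pi/\mu]\le e^L$. These two bounds give
\[
\log\frac{\rho_\pi(a)}{\rho(a)}\le\log(kR(b))+W(a,b)+\max\Big\{0,\log\frac1{k^2R(b)}\Big\}.
\]
The last term is at most $1/(k^2R(b))$. Averaging over $(a,b)$,
\[
\KL{\rho_\pi}\rho\le\KL RU+\E W+\frac1k.
\]
Moreover $1/k\le2\log(1+1/k)\le2\Delta_k(\rho)\le\eps/50$. So either $\KL RU\ge\eps/4$ or $\E W\ge\eps/5$. Accordingly, Step 2 or Step 3 rejects with probability at least $19/20$.
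\end{proof}

\subsection{Why Steering Must Be Excluded}

\begin{remark}\label{rem:steer}
A tester that may query arbitrary lines can test every $\eta$-balanced $\mu$ with $\mathrm{poly}(n/(\eps\eta))$ calls. The argument compares pairs of points, as in \cite{CRS15}.

Let $f=\pi/\mu$ and suppose $\KL\pi\mu\ge\eps$. A sample $x\sim\pi$ has $f(x)\ge e^{\eps/2}$ with probability at least $\eps/(2L)$. A sample $y\sim\mu$ has $f(y)\le e^{\eps/4}$ with probability at least $\eps/8$. When both occur, change $x$ into $y$ one coordinate at a time. At some step $f$ drops from a positive value by a factor of at least $e^{\eps/(4n)}$. On that line, $\pi|_\ell$ and $\mu|_\ell$ differ by $\Omega(\eta\eps/n)$, which polynomially many queries detect.

Now take $\sqrt n$ independent blocks of $\sqrt n$ bits, with $\sqrt n$ odd. Let each block be an equal mixture of the $0.1$-biased and $0.9$-biased product distributions. This $\mu$ is $0.1$-balanced. It has $2^{\sqrt n}$ equally likely patterns of block majorities, and a stationary Glauber step changes the pattern with probability $e^{-\Omega(\sqrt n)}$. So $\mu$ is easy to test with steering, but fails the third condition of Corollary~\ref{cor:equiv}.
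\end{remark}

\appendix
\section{Deferred Proofs}\label{sec:deferred}

\subsection{Proof of Fact~\ref{fact:count}}

The first claim follows from $\log(1+u)\le u$. For the second, at most $k$ entries are at least $1/k$, and every other entry contributes at least $\rho(a)\log2$ to $\Delta_k(\rho)$.

For the third, let $k'=\lceil2(k+L)/\eps\rceil$ and $w=\eps/(2L)$. Split $\mu_0$ into point masses, which are trivially ATE. The first $k$ components contribute at most $k/k'\le\eps/2$ to $\Delta_{k'}$. The function $u\log(1+1/(k'u))$ is increasing and concave, so the point masses contribute at most $w\log(1+|\Sigma|^n/(k'w))$. Since $k'w\ge1$ and $|\Sigma|^n\le e^{L-1}$, this is at most $wL=\eps/2$. \qed

\subsection{Proof of Corollary~\ref{cor:instance}}

The upper bound is the first part of Theorem~\ref{thm:testing}. Write $Q=Q_\eps(\mu)$. The second part gives $M_{5\eps}(\mu)=O(n+Q\log^2(Q+n))$, so it suffices to show that $Q=\Omega(n)$.

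Choose $x$ with $\mu(x)\le2^{-n}$, and let $\pi=(1-w)\mu+w\delta_x$ with $w=2/n$. Data processing for the event $\{x\}$ gives $\KL\pi\mu\ge w\log(w2^n)-w\ge1$ for large $n$. By convexity, $\cL_\mu[\pi/\mu]\le wn\log(1/\eta)$. By Lemma~\ref{lem:hybrid}, the acceptance probabilities on $\pi$ and $\mu$ differ by at most $sw+\sqrt{qw\log(1/\eta)/2}$. This must be at least $1/3$, so $s+q=\Omega(n)$. \qed

\subsection{Proof of Corollary~\ref{cor:equiv}}

Here $L$ is polynomial in $n$. By Fact~\ref{fact:count}, condition 4 says exactly that, for every $\eps$, $\mu$ is a $(c,k,\eps)$-mixture with $c$ and $k$ polynomial. So conditions 3 and 4 are equivalent by Theorem~\ref{thm:sampling}, and condition 2 implies condition 4 by Theorem~\ref{thm:testing}. Condition 1 is a special case of condition 2.

To derive condition 1 from condition 4, we replace Step 1 of Algorithm 1. Given a triple $(x,i,y)$, let $\ell=x_{\setminus i}$ and form the statistic $\mathbf 1[x=y]/\mu|_\ell(x)-1$. It is bounded by $1/\eta$ in absolute value. Given $\ell$, the points $x$ and $y$ are independent samples from $\pi|_\ell$, so its conditional mean is $\chi^2(\pi|_\ell\,\|\,\mu|_\ell)\ge\KL{\pi|_\ell}{\mu|_\ell}$. Its mean is therefore $0$ when $\pi=\mu$, and at least $\tau$ when $c\,\cL_\mu[\pi/\mu]\ge\eps/2$. Averaging over $O((\eta\tau)^{-2})$ triples distinguishes the two cases. The remaining steps use only samples from $\pi$. \qed

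\subsection{Proof of Corollary~\ref{cor:dtc}}

For any label, expanding the mutual informations gives
\[
I(A;X)-\partial(A)=\DTC(\mu)-\sum_a\rho(a)\,\DTC(\mu_a)\le\DTC(\mu),
\]
since dual total correlation is nonnegative. Take the label of Theorem~\ref{thm:decomp} with $\gamma=\delta$. Then
\[
H(A)=I(A;X)+H(A\mid X)\le\DTC(\mu)+\partial(A)+H(A\mid X)\le\DTC(\mu)+\delta H(A),
\]
which rearranges to the claim. \qed

\end{document}
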